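# Oracle Estimation and Hypothesis Test for a Mean Curve with Noise-Free Functional Data: A Criterion for Arbitrary Visit Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ independent curves with a common mean and subgaussian fluctuations. Each is recorded without measurement noise at its own arbitrary, non-random visit times. Xiong et al. proved a functional central limit theorem, centered at a bias term, when all gaps between visits shrink. We attach to the design a number $\rho_n(\alpha,\beta)$, where $\alpha$ and $\beta$ are the smoothness orders of the mean and the fluctuations ($\beta\le1$ for Hölder classes, $\beta\le1/2$ for Sobolev classes). Let the orders range over all such values strictly above two given thresholds. We prove that some estimator satisfies the functional limit theorem with no bias and with the complete-data covariance, uniformly over each class, if and only if $\rho_n\to0$ throughout this range. A single linear estimator then suffices. The condition is necessary even for the pointwise limit theorem. We also give finite-sample bounds for every design, a two-sample test, and sharp exponents for the number of visits needed in Hölder classes.

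**Keywords:** functional data; mean curve estimation; oracle efficiency; reproducing kernel Hilbert space; unbalanced design

**MSC:** 62G08; 62G20; 62R10

## 1. Introduction

Inference for a mean curve is simple when whole curves are observed, because their average satisfies a functional central limit theorem. In longitudinal studies, each curve is seen at finitely many times. An estimator is called *oracle efficient* if it is within $o_P(n^{-1/2})$ of the unobserved average in the supremum norm.

Most of the theory concerns a common grid or i.i.d. visit times. Ref. [1] found the minimax $L_2$ rates for both designs, and Refs. [2,3] obtained uniform rates for random times. Refs. [4,5] proved limit theorems on a common grid, for which Ref. [6] also found the minimax uniform rates. Ref. [7] proved an oracle property for i.i.d. times. Ref. [8] recently determined the minimax uniform rates for both designs. These papers allow measurement noise. For a mean of smoothness $\alpha$, the oracle limit theorems among them require the average number of visits to grow faster than $n^{1/(2\alpha)}$.

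Real schedules are often of neither type. Xiong, Yuan, Fang, Wu and Tan [9] allowed subject-specific times, with no noise added to the curves. They smoothed the average of the interpolated curves in a reproducing kernel Hilbert space (RKHS). Their Theorem 2 assumes that the largest gap $d_{\max}$ between visits tends to zero. For curves in a bounded Hölder-type class, it gives weak convergence of $\sqrt n(\hat\mu-\mu-b_n)$. The bias $b_n$ contains a term of order $d_{\max}^2$, so dropping it requires in general that every subject have gaps $o(n^{-1/4})$.

In this paper, we determine the designs for which some estimator has this limit without a bias. We assume noise-free subgaussian curves and let the smoothness orders range strictly above given thresholds. No structure is imposed on the design. To our knowledge, no necessary and sufficient condition was available for arbitrary subject-specific times.

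The main difficulty is the passage from one time point to the whole curve. For a general design, the optimal weights have no evident regularity in time, and a union bound loses a factor $\sqrt{\log n}$. We avoid this loss through a sampling inequality that holds for every design (Lemma A1) and an estimator that applies it repeatedly.

Several ingredients are known. The pointwise theory in Theorem 1 is an instance of the duality between linear estimation and optimal recovery [10]. Its RKHS form is a mixed-effects spline [11,12]. Truncating and then iterating over growing $L_p$ exponents is the De Giorgi–Moser method from elliptic equations [13]. Observing a few curves finely and many coarsely is the multilevel Monte Carlo idea, and the visit exponent in Theorem 5 has a counterpart in parametric integration [14].

Section 2 gives the estimator and the main results. Section 3 treats a two-sample test, and Section 4 evaluates the criterion for concrete schedules. Section 5 discusses limitations. The proofs are in Appendix A.

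## 2. Mean Curve Estimation via RKHS and Iterated Correction

Subject $i$ is observed on a nonempty finite set $T_i=\{t_{i1},\dots,t_{im_i}\}\subset[0,1]$, which is non-random and may depend on $n$. The data are

$$Y_i(t_{ij})=\mu(t_{ij})+\epsilon_i(t_{ij}),\qquad j=1,\dots,m_i,\quad i=1,\dots,n. \tag{1}$$

A bar denotes an average over subjects. Thus $\bar Y$ is the unobserved average of the complete curves.

We use two scales of spaces on $[0,1]$, indexed by $a>0$.

- **(H)** The Hölder space $C^a$. With $k=\lceil a\rceil-1$, its norm is the maximum of $\|f\|_\infty,\dots,\|f^{(k)}\|_\infty$ and the $(a-k)$-Hölder seminorm of $f^{(k)}$.
- **(S)** The Sobolev–Slobodeckij space $W^{a+1/2,2}$, which is an RKHS. The space used in [9] corresponds to $a=3/2$.

The *mean space* $(\mathbb H_\alpha,\|\cdot\|_\alpha)$ and the *path space* $(\mathbb B_\beta,|\cdot|_\beta)$ may each be taken from either scale. We require $0<\beta\le\bar\beta$, where $\bar\beta=1$ for (H) and $\bar\beta=1/2$ for (S). For (S),

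$$|z|_\beta^2=\int z^2+\iint\frac{(z(s)-z(t))^2}{|s-t|^{2+2\beta}}\,ds\,dt\quad(\beta<1/2),\qquad |z|_{1/2}^2=\int (z^2+z'^2).$$

For a finitely supported signed measure $u$, put $u(z)=\int z\,du$ and $|u|_{\beta,*}=\sup\{u(z):|z|_\beta\le1\}$. A variable $X$ is *$s$-subgaussian* if $Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Let $\mathcal P_n(\alpha,\beta)$ be the class of laws satisfying the following conditions.

**(C1).** $\|\mu\|_\alpha\le1$.

**(C2).** The $\epsilon_i$ are independent continuous processes, and $u(\epsilon_i)$ is $|u|_{\beta,*}$-subgaussian for every $u$.

Our estimators are linear, so the unit bounds can be replaced by any constant. By Hoeffding's lemma, (C2) covers centered curves with $|\epsilon_i|_\beta\le1$.

For (H), the subgaussian requirement says exactly that $\epsilon_i(t)$ and $(\epsilon_i(s)-\epsilon_i(t))/|s-t|^\beta$ are 1-subgaussian. Indeed, by McShane's extension theorem, the dual unit ball on a finite set is the absolutely convex hull of these functionals.

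Lower bounds use a subclass $\mathcal G_n(\alpha,\beta)$. For path scale (S), it consists of the members whose errors are i.i.d. Gaussian with covariance equal to the kernel of $\mathbb B_\beta$. For path scale (H), it consists of all Gaussian members, whose errors need not be identically distributed.

Call $(f,z_1,\dots,z_n)$ *feasible* if $z_i=f$ on $T_i$ for all $i$ and $\|f\|_\alpha^2+\sum_i|z_i|_\beta^2\le n$. Define

$$\rho_n(\alpha,\beta)=\sup\{\|f-\bar z\|_\infty:(f,z_1,\dots,z_n)\text{ is feasible}\}. \tag{2}$$

This number does not involve the responses. Below, $c,C>0$ may change from line to line. Unless a hypothesis introduces another constant, they depend only on the scales and smoothness orders. Note that $0<\rho_n\le C\sqrt n$.

**Theorem 1.** *Fix any design and write $\rho=\rho_n(\alpha,\beta)$.*

*(i) There is a linear estimator $\hat\mu^{(1)}$ such that, on $\mathcal P_n(\alpha,\beta)$ and for each $t$, the variable $\sqrt n(\hat\mu^{(1)}(t)-\bar Y(t))$ is the sum of a constant in $[-\rho,\rho]$ and a $\rho$-subgaussian variable.*

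*(ii) Suppose both spaces are of type (S), with kernels $K_{\mathbb H}$ and $K_{\mathbb B}$. Let $\mathbf Y$ be the data vector, and put*

$$\mathbf K_{ij,i'j'}=K_{\mathbb H}(t_{ij},t_{i'j'})+1_{\{i=i'\}}K_{\mathbb B}(t_{ij},t_{i'j'}),\qquad \mathbf k(t)_{ij}=K_{\mathbb H}(t,t_{ij})+\tfrac1nK_{\mathbb B}(t,t_{ij}).$$

*Then one can take $\hat\mu^{(1)}(t)=\mathbf k(t)'\mathbf K^{-1}\mathbf Y$, and*

$$\rho^2=n\max_t\{K_{\mathbb H}(t,t)+\tfrac1nK_{\mathbb B}(t,t)-\mathbf k(t)'\mathbf K^{-1}\mathbf k(t)\}.$$

*(iii) Every estimator satisfies $\sup_t\sup_{\mathcal G_n(\alpha,\beta)}\sqrt n\,E|\hat\mu(t)-\mu(t)|\ge c(1+\rho)$.*

For the main result, fix $\alpha_0\ge0$ and $0\le\beta_0<\bar\beta$. Call $(\alpha,\beta)$ *admissible* if $\alpha>\alpha_0$ and $\beta_0<\beta\le\bar\beta$. The choice $\beta_0=0$ means that the paths have some unspecified positive smoothness.

Let $\mathbb G_{n,P}$ be the centered Gaussian process with covariance $n^{-1}\sum_i\mathrm{Cov}_P[Y_i(s),Y_i(t)]$. Let $d_{BL}$ be the bounded Lipschitz distance between laws.

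**Theorem 2.** *For any sequence of designs, the following are equivalent.*

*(a) $\rho_n(\alpha,\beta)\to0$ for every admissible pair.*

*(b) For every admissible pair, some estimator, linear or not, satisfies*

$$\sup_{P\in\mathcal G_n(\alpha,\beta)}\ \sup_t\ d_{BL}\big(\sqrt n(\hat\mu(t)-\mu(t)),\mathbb G_{n,P}(t)\big)\to0.$$

*(c) For every admissible pair, some estimator satisfies, in $C[0,1]$,*

$$\sup_{P\in\mathcal P_n(\alpha,\beta)}d_{BL}\big(\sqrt n(\hat\mu-\mu),\mathbb G_{n,P}\big)\to0.$$

*(d) One linear estimator $\hat\mu_n$ satisfies, for every admissible pair,*

$$\sup_{P\in\mathcal P_n(\alpha,\beta)}\sqrt n\,\big(E\|\hat\mu_n-\bar Y\|_\infty^4\big)^{1/4}\to0.$$

*Suppose these hold, and the $Y_i$ are i.i.d. copies of a process $Y$ satisfying (C1) and (C2), up to a constant factor, for some admissible pair. Then $\|\hat\mu_n-\mu\|_\infty\to0$ almost surely. Moreover, $\sqrt n(\hat\mu_n-\mu)$ converges weakly in $C[0,1]$ to the centered Gaussian process with covariance $\mathrm{Cov}[Y(s),Y(t)]$.*

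The last assertions are the conclusions of Theorem 2 in [9], with the bias removed and with uniform consistency. In (a), the convergence may be arbitrarily slow. This is possible because of the following bound.

Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most 1.

**Theorem 3.** *Let $0<\alpha\le\alpha'$, $0<\beta<\beta'\le\bar\beta$ and $n\ge3$. For every design, there is a linear estimator such that, with $\rho=\rho_n(\alpha,\beta)$,*

$$\sup_{\mathcal P_n(\alpha',\beta')}\sqrt n\,\big(E\|\hat\mu-\bar Y\|_\infty^4\big)^{1/4}\le C\rho\big(\sqrt{1+|\log\rho|}+\Lambda_n\big)+Cn^{-c}. \tag{3}$$

*Here $\Lambda_n=0$ if $\alpha'>\alpha$, and $\Lambda_n=(\log^*n)^C$ if $\alpha'=\alpha$.*

Together with Theorem 1(iii), this also characterizes the parametric rate. The minimax supremum-norm risk is $O(n^{-1/2})$ on every admissible class if and only if $\rho_n(\alpha,\beta)=O(1)$ for every admissible pair.

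The estimator starts from $\hat\mu^{(1)}$ and makes at most $\log^*n$ corrections of the form

$$\hat\mu^{(k+1)}(t)=v_{k,t}(\hat\mu^{(k)})+\sum_{i=1}^n w_{k,t,i}(Y_i). \tag{4}$$

The signed measure $v_{k,t}$ is supported on the pooled visits, and $w_{k,t,i}$ on $T_i$. They solve the finite-dimensional convex constraints (A7), which do not involve the responses.

## 3. Hypothesis Test for Mean Curves

Consider two independent i.i.d. samples, each with its own design. Their sizes satisfy $n_1,n_2\to\infty$ and $n_1/(n_1+n_2)\to\lambda\in(0,1)$. The error laws are fixed, with covariances $\Gamma_1,\Gamma_2$. Put $N=n_1n_2/(n_1+n_2)$.

To test $H_0:\mu_1=\mu_2$, we use the statistic of [9] with the estimators of Theorem 2(d):

$$S_n=N\int_0^1(\hat\mu_1-\hat\mu_2)^2.$$

Within each sample, let $\hat\epsilon_i(t)$ be the residual at the visit of subject $i$ nearest to $t$. Let $\hat\Gamma_j(s,t)$ be the average of $\hat\epsilon_i(s)\hat\epsilon_i(t)$ in sample $j$.

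**Theorem 4.** *Suppose both designs satisfy (a), and both samples satisfy (C1) and (C2) for an admissible pair. If $\sqrt N(\mu_1-\mu_2)\to g$ uniformly, then $\sqrt N(\hat\mu_1-\hat\mu_2)$ converges weakly in $C[0,1]$ to $\mathbb G+g$. Here $\mathbb G$ is centered Gaussian with covariance $\Gamma=(1-\lambda)\Gamma_1+\lambda\Gamma_2$. In particular, under $H_0$,*

$$S_n\xrightarrow{D}\sum_j\gamma_jZ_j^2,$$

*where the $Z_j$ are i.i.d. $N(0,1)$ and the $\gamma_j$ are the ordered eigenvalues of $\Gamma$. The ordered eigenvalues of $(n_2\hat\Gamma_1+n_1\hat\Gamma_2)/(n_1+n_2)$ satisfy $\sum_j|\hat\gamma_j-\gamma_j|\to0$ in probability.*

Thus the test has the same null limit and local power as the test based on complete curves.

## 4. Analysis of Visit Schedules

In this section, both spaces are of type (H). The *mesh* $d_i$ is the length of the longest component of $[0,1]\setminus T_i$. With $d_{\max}=\max_id_i$, local interpolation gives

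$$\rho_n(\alpha,\beta)\le C\big(\sqrt n\,d_{\max}^\alpha+d_{\max}^\beta\big). \tag{5}$$

Hence the usual dense-design condition $d_{\max}=o(n^{-1/(2\alpha)})$ implies $\rho_n(\alpha,\beta)\to0$. It is far from necessary.

### 4.1. Unequal Numbers of Visits

Let $F_n(h)$ be the fraction of subjects with $d_i\le h$, and let $\bar m$ be the average number of visits.

**Theorem 5.** *Let $0<\beta_0<1$ and $\alpha_0\ge\beta_0$, and put $\kappa=(1-2\beta_0)_+/(2\alpha_0)$.*

*(i) Suppose $F_n(h)\to1$ for each $h>0$, and $F_n(h)\ge c_0h^{2\beta_0}$ for $n^{-1/(2\alpha_0)}\le h\le1$, with $c_0>0$ fixed. Then (a) holds, wherever the visits are placed.*

*(ii) Condition (a) requires $\bar m\to\infty$ and $\bar m\ge n^{\kappa-o(1)}$. It can be achieved with $\bar m=O(n^\kappa)$ if $\beta_0<1/2$, with $\bar m=O(\log n)$ if $\beta_0=1/2$, and with $\bar m$ diverging arbitrarily slowly if $\beta_0>1/2$.*

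### 4.2. Equally Spaced Visits

Now let $T_i=(u_i+\ell_i\mathbb Z)\cap[0,1]$, with phase $u_i$ and period $\ell_i$.

**Theorem 6.** *Let $\alpha\ge1$ and $0<\beta\le1$, and let $m=m_n\ge2$ be integers.*

*(i) If all $\ell_i=1/m$, then for any phases, $\rho_n(\alpha,\beta)\to0$ if and only if $m/n^{1/(2\alpha)}\to\infty$.*

*(ii) Phases and periods $\ell_i\in[1/m,2/m]$ with $\rho_n(\alpha,\beta)\to0$ exist if and only if $m/n^{1/(2\alpha(1+2\beta))}\to\infty$.*

*(iii) For some such designs, $\rho_n(\alpha,\beta)\to0$ but $\inf_{\hat\mu}\sup_{\mathcal P_n(\alpha,\beta)}\sqrt n\,E\|\hat\mu-\mu\|_\infty\to\infty$.*

For example, take a twice continuously differentiable mean and uniformly bounded, uniformly Lipschitz fluctuations. With a common period, $\rho_n(2,1)\to0$ requires $m\gg n^{1/4}$, however the phases are staggered. With suitable individual periods, $m=n^{1/12+\eta}$ gives oracle efficiency for any $\eta>0$. This follows by applying (ii) with orders slightly below $(2,1)$, and then Theorem 3.

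Part (iii) shows that Theorem 2 becomes false if the range of orders is replaced by a single pair.

## 5. Concluding Remarks

For noise-free subgaussian curves and smoothness orders strictly above given thresholds, one condition on the visit times decides both the pointwise and the functional oracle limit. Theorem 6 shows that this condition is not determined by the order of the gaps.

Some loss in the smoothness orders is unavoidable, but we do not know whether the factor $(\log^*n)^C$ in Theorem 3 is needed when $\alpha'=\alpha$. Necessity is proved for i.i.d. subjects in the Sobolev path scale. In the Hölder path scale, the proof uses subjects with different covariances. Measurement noise and response-dependent visits are not covered. The constants in (A7) have not been optimized, and we have not studied the estimator numerically.

## Appendix A

We use the following standard facts, valid in both scales. See [15, Appendix A] for (H) and [16, Chapters 2 and 5] for (S).

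**(F1)** Each scale is decreasing, with continuous embeddings. Also $\mathbb H_\alpha\subset C^{\min(\alpha,1/2)}$ and $\mathbb B_\beta\subset C^\beta$ continuously. Smooth functions are dense in the spaces (S).

**(F2)** For $a<a'$ in one scale and $0<\tau\le1$, we have $\|f\|_a\le\tau\|f\|_{a'}+C\tau^{-C}\|f\|_\infty$.

**(F3)** For a fixed smooth $\phi$ with $\phi(0)=0$, we have $\|\phi\circ f\|_\alpha\le C_\phi\|f\|_\alpha$ whenever $\|f\|_\infty\le1$.

**(F4)** For Lipschitz $\phi$ with $\phi(0)=0$, we have $|\phi\circ z|_\beta\le\mathrm{Lip}(\phi)|z|_\beta$. This is immediate from the definitions, since $\beta\le\bar\beta$.

**(F5)** If $|z|_\beta\le1$ and $0<h\le1$, extension and mollification give a smooth $z_h$ with $\|z-z_h\|_\infty\le Ch^\beta$, $|z_h|_\beta\le C$ and $\|z_h\|_\alpha\le Ch^{-\alpha-2}$.

We also use three probabilistic facts. Write $\|\cdot\|_{p,\nu}$ for the $L_p(\nu)$ norm and $\delta_t$ for evaluation at $t$.

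**(P1)** Suppose each $\zeta(t)$ is $s$-subgaussian. For a finitely supported probability measure $\nu$ and $p\ge1$, we have $(E\|\zeta\|_{p,\nu}^4)^{1/4}\le Cs\sqrt p$. This follows from Fubini's theorem with exponent $\max(p,4)$. For the maximum of $|\zeta|$ over $J\ge2$ points, the corresponding bound is $Cs\sqrt{\log J}$.

**(P2)** Under (C2), both $\sqrt n\,\bar\epsilon$ and $\mathbb G_{n,P}$ have $C$-subgaussian values and $C|s-t|^\beta$-subgaussian increments. By Kolmogorov's continuity criterion, their $C^{\beta/2}$ norms have uniformly bounded fourth moments.

**(P3)** Let the errors be Gaussian. Suppose $g$ agrees on $T_i$ with an element of the Cameron–Martin space of $\epsilon_i$ of norm at most $q_i$, and put $\Delta^2=n^{-1}\sum_i q_i^2$. Let $P_0,P_1$ be the laws of the data under the means $0$ and $g/\sqrt n$. These are images of two Gaussian laws that differ by a shift of length at most $\Delta$. By the Neyman–Pearson lemma, every event $A$ satisfies

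$$P_0(A)+P_1(A^c)\ge2\Phi(-\Delta/2), \tag{A1}$$

where $\Phi$ is the standard normal distribution function.

**Proof of Theorem 1.** (i) Give $\mathbb H_\alpha\times\mathbb B_\beta^n$ the norm $(\|f\|_\alpha^2+\sum_i|z_i|_\beta^2)^{1/2}$. Let $V$ be the common kernel of the finitely many functionals $(f+z_i)(t_{ij})$.

By (2), the functional $\mathcal L(f,z)=f(t)+\bar z(t)$ has norm at most $\rho/\sqrt n$ on $V$. Extend this restriction to a functional $\mathcal L'$ of the same norm. Since $\mathcal L-\mathcal L'$ vanishes on $V$, it equals $\sum_iw_i(f+z_i)$ for signed measures $w_i$ on $T_i$. Computing the norm of $\mathcal L'$ gives

$$\Big\|\delta_t-\sum_iw_i\Big\|_{\alpha,*}^2+\sum_i|n^{-1}\delta_t-w_i|_{\beta,*}^2\le\rho^2/n,$$

where $\|\cdot\|_{\alpha,*}$ is the dual norm. Put $\hat\mu^{(1)}(t)=\sum_iw_i(Y_i)$. Then

$$\hat\mu^{(1)}(t)-\bar Y(t)=\Big(\sum_iw_i-\delta_t\Big)(\mu)+\sum_i(w_i-n^{-1}\delta_t)(\epsilon_i),$$

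and (C1) and (C2) give the claim.

(ii) In the Hilbert case, $\mathcal L-\mathcal L'$ is the orthogonal projection of $\mathcal L$ onto the span of the observation functionals. These are linearly independent, with Gram matrix $\mathbf K$. Their inner products with $\mathcal L$ form $\mathbf k(t)$, and $\|\mathcal L\|^2=K_{\mathbb H}(t,t)+K_{\mathbb B}(t,t)/n$. Both formulas follow.

(iii) Feasibility implies $\|\bar z\|_\infty\le C$, and $f=z_i\equiv1/\sqrt2$ is feasible. Hence some feasible tuple and some $t$ satisfy

$$f(t)\ge\max(1/\sqrt2,\ \rho/2-C)\ge c(1+\rho).$$

For path scale (H), take $\epsilon_i=\xi_iz_i/|z_i|_\beta$, with independent standard normal $\xi_i$ and $0/0=0$. For path scale (S), the Cameron–Martin space is $\mathbb B_\beta$. In both cases (P3) applies to $g=f$ with $\Delta\le1$, and $f/\sqrt n$ satisfies (C1). Apply (A1) to $A=\{\sqrt n\hat\mu(t)>f(t)/2\}$. □

**Proof of Theorem 2.** We use Theorem 3, which is proved independently below.

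*(a) implies (d).* Choose admissible pairs $(\alpha_k,\beta_k)$ decreasing strictly to $(\alpha_0,\beta_0)$. Apply Theorem 3 with pair $k+1$ as $(\alpha,\beta)$ and pair $k$ as $(\alpha',\beta')$. This gives linear estimators $\hat\mu_{n,k}$ for which the quantity in (d) tends to zero on class $k$. By linearity and (F1), it also tends to zero on each class $j\le k$.

Let $k(n)\to\infty$ so slowly that, for large $n$, the quantity for $\hat\mu_{n,k(n)}$ is at most $1/k(n)$ on all classes $j\le k(n)$. Every admissible class lies in a constant multiple of one of these classes. Thus $\hat\mu_n=\hat\mu_{n,k(n)}$ satisfies (d).

*(d) implies (c), and (c) implies (b).* By (P2), $\sqrt n\,\bar\epsilon$ and $\mathbb G_{n,P}$ are close in mean to their linear interpolants on a sufficiently fine fixed grid, uniformly in $n$ and $P$. On a fixed grid, the multivariate Lyapunov theorem applies uniformly, because third moments are uniformly bounded. Hence $d_{BL}(\sqrt n\,\bar\epsilon,\mathbb G_{n,P})\to0$ uniformly, and (d) gives (c). Evaluation at $t$ gives (b).

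This also proves the final weak convergence. Moreover, $E\|\hat\mu_n-\mu\|_\infty^4=O(n^{-2})$, so the Borel–Cantelli lemma gives almost sure convergence.

*(b) implies (a).* Suppose (a) fails for some pair. Along a subsequence, there are feasible tuples and points $t_n\to t_0$ with $f(t_n)-\bar z(t_n)\ge b>0$. We suppress the dependence of the tuples on $n$.

Consider any setting of (P3) with both laws in $\mathcal G_n$, with $\Delta$ bounded, and with $\sigma^2=\mathrm{Var}\,\mathbb G_{n,P}(t_n)$ bounded away from zero. For $A=\{\sqrt n\hat\mu(t_n)>g(t_n)/2\}$, statement (b) gives

$$P_0(A)+P_1(A^c)=2\Phi\big(-g(t_n)/(2\sigma)\big)+o(1).$$

Comparison with (A1) yields

$$g(t_n)\le\sigma\Delta+o(1). \tag{A2}$$

Fix $0<s<\min(b,1/2)$. In both cases below, $g$ is a fixed smooth function plus $sf$. Hence $g/\sqrt n$ satisfies (C1) for large $n$.

For path scale (S), $\sigma^2=K_{\mathbb B}(t_n,t_n)\ge1$. Given $0<\eta<1$, choose a smooth $k$ with $|k-K_{\mathbb B}(t_0,\cdot)|_\beta\le\eta$. The function $g=k+sf$ agrees with $k+sz_i$ on $T_i$. By (F1), the map $t\mapsto K_{\mathbb B}(t,\cdot)$ is norm continuous. The reproducing property therefore gives

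$$\Delta^2=\frac1n\sum_i|k+sz_i|_\beta^2\le\sigma^2+2s\bar z(t_n)+s^2+C\eta+o(1),$$

$$g(t_n)\ge\sigma^2+sf(t_n)-C\eta-o(1).$$

Using $\sigma\Delta\le(\sigma^2+\Delta^2)/2$ in (A2), we obtain $sb\le s^2/2+C\eta$. This is false for small $\eta$.

For path scale (H), put $y_i=z_i-z_i(t_n)$, so that $|y_i|_\beta\le|z_i|_\beta$. With independent standard normal $\xi_i,\xi_i'$, take

$$\epsilon_i=(\xi_i+\xi_i'y_i/|z_i|_\beta)/\sqrt2.$$

Then (C2) holds and $\sigma^2=1/2$. The function $g=1+sf$ agrees on $T_i$ with $1+sz_i(t_n)+sy_i$. We may thus take

$$\Delta^2=\frac2n\sum_i\{(1+sz_i(t_n))^2+s^2|z_i|_\beta^2\}\le2\{1+2s\bar z(t_n)+2s^2\}.$$

Hence $\sigma\Delta\le1+s\bar z(t_n)+s^2$. Now (A2) gives $sb\le s^2$, a contradiction. □

**Preparation for Theorem 3.** Put $R=1+\rho$, and define

$$|g|_{\beta,i}=\inf\{|z|_\beta:z=g\text{ on }T_i\},\qquad D_\beta(g)=\Big(\frac1n\sum_i|g|_{\beta,i}^2\Big)^{1/2}.$$

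By (2), homogeneity and (F1),

$$\|g\|_\infty\le\rho n^{-1/2}\|g\|_\alpha+CR\,D_\beta(g). \tag{A3}$$

Consequently, with $a=C\rho$,

$$\|g\|_\infty\le an^{-1/2}\|g\|_{\alpha'}+CR\,D_\beta(g),\qquad g\in\mathbb H_{\alpha'}. \tag{A4}$$

A smaller $a$ is available if $\alpha'>\alpha$, $\rho\le n^{1/4}$ and $n$ exceeds a constant. Insert (F2) into (A3), with $\tau^{-C}=n^{1/8}$. The resulting coefficient of $\|g\|_\infty$ on the right is at most $Cn^{-1/8}\le1/2$, so that term can be absorbed. In this case (A4) holds with $a=2\rho n^{-c}$, and we use this value.

**Lemma A1.** *There are a probability measure $\nu$ on $\bigcup_iT_i$ and a constant $B$, with $B$ independent of $n$ and the design, such that the following holds. For $0<\theta\le1$, $x\ge1+\log R$, $p=x/\theta$ and $f\in\mathbb H_{\alpha'}$,*

$$\|f\|_\infty\le e^{B\theta}\|f\|_{p,\nu}+B\theta^{-B}Q(f),\qquad Q(f)=an^{-1/2}\|f\|_{\alpha'}+Re^{-x}D_{\beta'}(f). \tag{A5}$$

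**Proof.** For each $i$ and $k\ge1$, divide $[0,1]$ into $2^k$ equal cells. Select one point of $T_i$ in every cell that meets $T_i$, and let $\nu_{ik}$ be uniform on the selected points. Put $\nu_i=\sum_k2^{-k}\nu_{ik}$ and $\nu=n^{-1}\sum_i\nu_i$.

A point selected at level $k$ has $\nu_i$-mass at least $4^{-k}$. By (F1),

$$M:=\max_{T_i}|g|\le C2^{-k\beta'}|g|_{\beta',i}+2^k\|g\|_{2,\nu_i}.$$

Clip an extension of $g|_{T_i}$ to $[-M,M]$. By (F4) and (F2), for some constant $C_0$,

$$|g|_{\beta,i}\le\tau|g|_{\beta',i}+C_0\tau^{-C_0}M,\qquad0<\tau\le1.$$

Choose the least $k\ge1$ with $2^{-k\beta'}\le\tau^{C_0+1}$. Combining the two bounds and applying Minkowski's inequality gives

$$D_\beta(g)\le C\tau D_{\beta'}(g)+C\tau^{-C}\|g\|_{2,\nu}.$$

Insert this into (A4) with $\tau=e^{-x}$. Since $R\le e^x$ and $x\ge1$, there is a constant $C_1$ such that

$$\|g\|_\infty\le C_1Q(g)+e^{C_1x}\|g\|_{2,\nu}. \tag{A6}$$

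By homogeneity, assume $\|f\|_\infty=1$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$. Choose $q=2^j$ with $j\ge1$ and $1/\theta\le q\le2/\theta$. Put $g=\phi(f^q)$, so that $\|g\|_\infty=1$.

Applying (F3) $j$ times to the square and once to $\phi$ gives $\|g\|_{\alpha'}\le C^{j+1}\|f\|_{\alpha'}$. The map $y\mapsto\phi(y^q)$ is $Cq$-Lipschitz on $\mathbb R$, so (F4) gives $D_{\beta'}(g)\le CqD_{\beta'}(f)$. Thus $Q(g)\le C\theta^{-C}Q(f)$.

If $C_1Q(g)\ge1/2$, the second term in (A5) is at least 1 for a large enough $B$. Otherwise, (A6) and Markov's inequality give

$$\tfrac14e^{-2C_1x}\le\|g\|_{2,\nu}^2\le\nu\{|f|\ge2^{-1/q}\}\le2^{p/q}\|f\|_{p,\nu}^p\le2^x\|f\|_{p,\nu}^p.$$

Hence $\|f\|_{p,\nu}\ge e^{-Bx/p}=e^{-B\theta}$ for a large enough $B$, and the first term in (A5) is at least 1. □

**Proof of Theorem 3.** *Step 1: construction.* Put

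$$x_1=2+2|\log\rho|,\qquad x_{k+1}=e^{x_k},\qquad p_k=k^2x_k.$$

Then $x_1\ge1+\log R$ and $x_k\ge x_1+k-1$. Let $L$ be the least $k\ge1$ with $x_{k+1}\ge\log n$. Then $L\le\log^*n$.

For $k\le L$, apply Lemma A1 with $\theta=k^{-2}$ and $x=x_k$. With $a_k=Bk^{2B}a$ and $b_k=Bk^{2B}Re^{-x_k}$, it gives

$$|f(t)|\le e^{B/k^2}\|f\|_{p_k,\nu}+b_kD_{\beta'}(f)+a_kn^{-1/2}\|f\|_{\alpha'}.$$

Embed $\mathbb H_{\alpha'}$ diagonally in $L_{p_k}(\nu)\times\prod_i\mathbb R^{T_i}\times\mathbb H_{\alpha'}$, normed by the sum on the right. The Hahn–Banach theorem gives a decomposition $\delta_t=v+\sum_iw_i+r$. Here $v$ is a signed measure on the support of $\nu$, $w_i$ is a signed measure on $T_i$, and

$$|v(g)|\le e^{B/k^2}\|g\|_{p_k,\nu}\ \text{ for all }g,\qquad n\sum_i|w_i|_{\beta',*}^2\le b_k^2,\qquad\|r\|_{\alpha',*}\le a_kn^{-1/2}. \tag{A7}$$

Use these measures in (4). Let $G=\{0,1/J,\dots,1\}$ with $J=\lceil n^{1/\min(\alpha',1/2)}\rceil$. The estimator $\hat\mu$ is the linear interpolant of $\hat\mu^{(L+1)}$ on $G$. Only the finitely many points of $G\cup\operatorname{supp}\nu$ enter the construction.

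*Step 2: one correction.* Put $e_k=\sqrt n(\hat\mu^{(k)}-\bar Y)$. By (4),

$$e_{k+1}(t)=v(e_k)-\sqrt n\,r(\mu)+\zeta_k(t),\qquad\zeta_k(t)=\sqrt n\sum_i\{w_i+n^{-1}(v-\delta_t)\}(\epsilon_i). \tag{A8}$$

By (C2) and (A7), $\zeta_k(t)$ is subgaussian with parameter $b_k+|v-\delta_t|_{\beta',*}$.

To bound the latter norm, let $|z|_{\beta'}\le1$ and take $z_h$ from (F5), with $h=n^{-1/(4\alpha'+8)}$. Then

$$(\delta_t-v)(z)=(\delta_t-v)(z-z_h)+r(z_h)+\sum_iw_i(z_h).$$

By (A7) and the Cauchy–Schwarz inequality, the three terms are at most $Ch^{\beta'}$, $Ca_kn^{-1/4}$ and $Cb_k$ in absolute value. Since $a\le CR$, each $\zeta_k(t)$ is $s_k$-subgaussian, where

$$s_k=Ck^{2B}R(e^{-x_k}+n^{-c}).$$

*Step 3: iteration.* Define

$$E_k=(E\|e_k\|_{p_k,\nu}^4)^{1/4}\quad(k\le L),\qquad E_{L+1}=\big(E\max_G|e_{L+1}|^4\big)^{1/4}.$$

Theorem 1(i), (F1) and (P1) give $E_1\le C\rho\sqrt{x_1}$.

We have $x_{k+1}<\log n$ for $k<L$, while $\log|G|\le C\log n\le Cx_{L+1}$. The bound on $v(e_k)$ in (A7) does not depend on $t$. Therefore (A8) and (P1) give, for all $k\le L$,

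$$\begin{aligned}E_{k+1}&\le e^{B/k^2}E_k+a_k+Cks_k\sqrt{\min(x_{k+1},\log n)}\\&\le e^{B/k^2}E_k+Ck^{2B+1}\big(a+Re^{-x_k/2}+Rn^{-c}\sqrt{\log n}\big).\end{aligned}$$

The product $\prod_ke^{B/k^2}$ is finite, and $\sum_kk^{2B+1}e^{-x_k/2}\le Ce^{-x_1/2}$. Also $Re^{-x_1/2}\le C\rho$. After decreasing $c$, we obtain

$$E_{L+1}\le C\big(\rho\sqrt{x_1}+aL^{2B+2}+n^{-c}\big).$$

If $\alpha'=\alpha$, the middle term is at most $C\rho\Lambda_n$. If $\alpha'>\alpha$, then either $a=2\rho n^{-c}$, or $\rho>n^{1/4}$, or $n$ is bounded. In each case $aL^{2B+2}\le C\rho\sqrt{x_1}$.

Finally, by (F1) and (P2), interpolating $\sqrt n\,\bar Y$ on $G$ causes a supremum-norm error whose $L_4$ norm is at most $C(n^{-1/2}+J^{-\beta'/2})$. This proves (3). □

For the remaining proofs, let $\pi_n(h)$ be the supremum over $t$ of the fraction of subjects with no visit within distance $h$ of $t$. In (2), take $f=0$. For those subjects, let $z_i$ be a small multiple of the tent $(1-|\cdot-t|/h)_+$, and let $z_i=0$ for the others. This gives, for some $c_h>0$ independent of $n$,

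$$\rho_n\ge c_h\pi_n(h). \tag{A9}$$

**Proof of Theorem 4.** By Theorem 2(d), each estimator may be replaced by its complete-curve average. The weak limit follows by independence. The limit of $S_n$ then follows from the Karhunen–Loève expansion.

Within either sample, let $s_i(t)$ be the visit nearest to $t$. Then

$$E\{\epsilon_i(s_i(t))-\epsilon_i(t)\}^2\le C|s_i(t)-t|^{2\beta}.$$

The average of the right side over $i$ is at most $C(h^{2\beta}+\pi_n(h))$ for every $h$. By (A9) and uniform consistency, the average of $\|\hat\epsilon_i-\epsilon_i\|_{L_2}^2$ tends to zero in probability.

By Cauchy–Schwarz, $\hat\Gamma_j$ therefore differs from the average of $\epsilon_i\otimes\epsilon_i$ by $o_P(1)$ in trace norm. That average converges to $\Gamma_j$ in trace norm, by the law of large numbers in separable Banach spaces. Lidskii's inequality bounds the $\ell_1$ distance between ordered eigenvalues by the trace-norm distance. □

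**Proof of (5).** Write $d=d_{\max}$ and $k=\lceil\alpha\rceil$. If $2kd>1$, use $\rho_n\le C\sqrt n$.

Otherwise, take an interval of length $2kd$ containing $t$. Choose $k$ visits of subject $i$ from alternate subintervals of length $d$. Their Lagrange weights at $t$ are bounded and reproduce polynomials of degree below $k$. Applying them to $f$ and $z_i$, which agree at these visits, gives

$$|f(t)-z_i(t)|\le C(d^\alpha\|f\|_\alpha+d^\beta|z_i|_\beta).$$

Now average over $i$. □

**Preparation for Theorems 5 and 6.** Put $h_n=n^{-1/(2\alpha)}$. For a feasible tuple, let $\omega$ be the modulus of continuity of $f$. Then

$$\omega(\lambda h_n)\le C\lambda^{\min(\alpha,1)}(1+\|f\|_\infty),\qquad0<\lambda\le1. \tag{A10}$$

For $\alpha\le1$ this is immediate. For $\alpha>1$, it follows from the Landau–Kolmogorov inequality $\|f'\|_\infty\le C(h_n^{-1}\|f\|_\infty+h_n^{\alpha-1}\|f\|_\alpha)$.

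Separating the subjects with and without a visit within $h$ of $t$ gives

$$\|f-\bar z\|_\infty\le\omega(h)+h^\beta+\pi_n(h)\|f\|_\infty+\pi_n(h)^{1/2}.$$

Since $\|f\|_\infty\le1+\rho_n<\infty$, we obtain a sufficient condition:

**(T)** If some $\eta_n\to0$ satisfies $\pi_n(\eta_n)\to0$ and $\omega(\eta_n)\le o(1)(1+\|f\|_\infty)$, uniformly over feasible tuples, then $\rho_n\to0$.

A *bump* on a window of length $h$ means a rescaled copy of a fixed smooth function with values in $[0,1]$, maximum 1 and support inside the window. Its $C^a$ norm is at most $Ch^{-a}$.

**Proof of Theorem 5.** (i) Fix an admissible pair, and put

$$h_*=n^{-1/(2\alpha_0)},\qquad\gamma=\min\{\beta-\beta_0,\ \min(\alpha,1)(1-\alpha_0/\alpha)\},\qquad M=4^{1/\gamma}.$$

By (A10), $\omega(h_*)\le Ch_*^\gamma(1+\|f\|_\infty)$.

For $h_*\le h\le1$, some subject with mesh at most $h$ has $|z_i|_\beta\le F_n(h)^{-1/2}\le Ch^{-\beta_0}$. Moving two points to their nearest visits of this subject gives

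$$\omega(Mh)\le2\omega(h)+Ch^{\beta-\beta_0}\le2\omega(h)+Ch^\gamma.$$

Since $M^\gamma=4$, induction along $h=M^kh_*$ and monotonicity yield $\omega(h)\le Ch^\gamma(1+\|f\|_\infty)$ on $[h_*,1]$. Also $\pi_n(h)\le1-F_n(h)$. Thus (T) applies if $\eta_n\to0$ slowly enough.

(ii) By (A9), condition (a) implies that each fixed open interval is visited by a fraction $1-o(1)$ of the subjects. Hence $\bar m\to\infty$.

If $\beta_0<1/2$, take an admissible pair with $\beta<1/2$. Some open window of length $h_n$ contains at most $2n\bar mh_n$ visits. Let $f$ be a bump there. Put $z_i=f$ for subjects visiting the window, and $z_i=0$ otherwise. After normalization,

$$\rho_n\ge\frac{c(1-2\bar mh_n)}{(1+\bar mh_n^{1-2\beta})^{1/2}}.$$

So $\rho_n\to0$ forces $\bar mh_n^{1-2\beta}\to\infty$. Letting the pair decrease to $(\alpha_0,\beta_0)$ gives the lower bound.

Conversely, let $\eta_n\to0$. Give subject $i$ the coarsest uniform grid with mesh at most

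$$\min\big\{\eta_n,\ \max\big(h_*,((i-1)/n)^{1/(2\beta_0)}\big)\big\}.$$

Then (i) applies, and

$$\bar m\le C\Big(\eta_n^{-1}+(nh_*)^{-1}+\int_0^1\min(h_*^{-1},u^{-1/(2\beta_0)})\,du\Big).$$

Here $(nh_*)^{-1}\le h_*^{2\beta_0-1}$. The integral is $O(n^\kappa)$, $O(\log n)$ or $O(1)$ in the three respective cases. Let $\eta_n$ decrease sufficiently slowly. □

**Proof of Theorem 6.** (i) Sufficiency follows from (5). For necessity, take $f(t)=\cos(2\pi mt)$ and $z_i\equiv\cos(2\pi mu_i)$. Then $\|f-\bar z\|_\infty\ge1$, so $\rho_n\ge c(1+m^{2\alpha}/n)^{-1/2}$.

(ii) Put $X_n=m^{1+2\beta}h_n$. The stated condition is $X_n\to\infty$.

Suppose $X_n$ is bounded along a subsequence. Then $mh_n\to0$ along it. Take a bump $f$ on a window of length $h_n$ containing at most $Cnmh_n$ visits. Each subject visits the window at most once. If subject $i$ does so at $s$, take $z_i=f(s)(1-m|\cdot-s|)_+$, which has norm at most $m^\beta$. Otherwise take $z_i=0$. This gives $\rho_n\ge c(1-o(1))(1+X_n)^{-1/2}$ and proves necessity.

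Now let $X_n\to\infty$. Choose $\lambda\to0$ with $\lambda X_n\to\infty$ and $\lambda m\to\infty$. Put

$$M=2\lceil(\lambda mh_n)^{-1}\rceil,\qquad h=(mM)^{-1}\le\lambda h_n.$$

Consider the schedules with period $qh$ and phase $uh$, for integers $M\le q\le2M$ and $0\le u<q$. There are at most $4M^2$ of them, and $M=o(\sqrt n)$ because $\alpha\ge1$. For large $n$, we can assign at least $n/(8M^2)$ subjects to each.

Let $s\in h\mathbb Z\cap[0,3/4]$. Every subject with period $qh$ and a visit at $s$ satisfies $|f(s+qh)-f(s)|\le(2/m)^\beta|z_i|_\beta$. Different values of $q$ involve different subjects, so

$$\sum_{q=M}^{2M}|f(s+qh)-f(s)|^2\le CM^2m^{-2\beta}.$$

For two such points with $|s-s'|\le1/(2m)$, the sets $\{s+qh\}_q$ and $\{s'+qh\}_q$ share at least $M/2$ points. Averaging over the shared points gives $|f(s)-f(s')|^2\le CMm^{-2\beta}$. The same argument with $s-qh$ applies on $[1/4,1]$. Therefore

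$$\omega(2/m)\le2\omega(h)+C\sqrt M\,m^{-\beta}.$$

Here $Mm^{-2\beta}\le2m^{-2\beta}+2/(\lambda X_n)\to0$, and $\pi_n(2/m)=0$. By (A10) and (T), $\rho_n\to0$.

(iii) Use the design just constructed, with $X_n$ of order $H=\log\log n$. With independent standard normal $\xi_{ij}$, take

$$\epsilon_i(t)=\tfrac12m^{-\beta}\sum_j\xi_{ij}(1-m|t-t_{ij}|)_+.$$

At most two tents are nonzero at any point. Hence $\mathrm{Var}\,\epsilon_i(t)\le1$ and $\mathrm{Var}(\epsilon_i(s)-\epsilon_i(t))\le|s-t|^{2\beta}$, so (C2) holds. The observed errors are independent $N(0,m^{-2\beta}/4)$.

Put $h'=H^{1/\alpha}h_n$. At least $c/h'$ disjoint windows of length $h'$ contain at most $Cnmh'$ visits each. Their bumps, multiplied by $cH/\sqrt n$, satisfy (C1) and are $cH/\sqrt n$ apart in the supremum norm. The Kullback–Leibler divergences between the corresponding laws are at most

$$CH^2m^{1+2\beta}h'=CH^{2+1/\alpha}X_n=o(\log(1/h')).$$

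Fano's inequality [17, Chapter 2] shows that the minimax risk is at least $cH/\sqrt n$. □

## References

1. Cai, T.T.; Yuan, M. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Stat.* **2011**, *39*, 2330–2355.
2. Li, Y.; Hsing, T. Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Stat.* **2010**, *38*, 3321–3351.
3. Zhang, X.; Wang, J.-L. From sparse to dense functional data and beyond. *Ann. Stat.* **2016**, *44*, 2281–2321.
4. Degras, D. Simultaneous confidence bands for nonparametric regression with functional data. *Stat. Sin.* **2011**, *21*, 1735–1765.
5. Cao, G.; Yang, L.; Todem, D. Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **2012**, *24*, 359–377.
6. Berger, M.; Hermann, P.; Holzmann, H. From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.
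7. Cai, L.; Hu, Q. From sparse to dense functional data: Phase transitions from a simultaneous inference perspective. arXiv:2401.17646.
8. Chang, X.; Hu, Q. Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697.
9. Xiong, M.; Yuan, A.; Fang, H.-B.; Wu, C.O.; Tan, M.T. Estimation and hypothesis test for mean curve with functional data by reproducing kernel Hilbert space methods, with applications in biostatistics. *Mathematics* **2022**, *10*, 4549.
10. Donoho, D.L. Statistical estimation and optimal recovery. *Ann. Stat.* **1994**, *22*, 238–270.
11. Wahba, G. *Spline Models for Observational Data*; SIAM: Philadelphia, PA, USA, 1990.
12. Brumback, B.A.; Rice, J.A. Smoothing spline models for the analysis of nested and crossed samples of curves. *J. Am. Stat. Assoc.* **1998**, *93*, 961–976.
13. Moser, J. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. *Commun. Pure Appl. Math.* **1960**, *13*, 457–468.
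14. Heinrich, S.; Sindambiwe, E. Monte Carlo complexity of parametric integration. *J. Complex.* **1999**, *15*, 317–341.
15. Hörmander, L. The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.* **1976**, *62*, 1–52.
16. Runst, T.; Sickel, W. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*; de Gruyter: Berlin, Germany, 1996.
17. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
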